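\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assump}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb C}
\newcommand{\F}{\mathbb F}
\newcommand{\cC}{\mathcal C}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\cO}{\mathcal O}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}

\begin{document}

\title[Phase retrieval via Gram kernels]
{Phase retrieval of complex, quaternion and vector-valued functions via Gram kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chen, Cheng and Sun characterized the complex, quaternion and vector-valued functions that are determined, up to an orthogonal transformation, by the magnitudes of their linear measurements. We prove all three characterizations from one bilinear identity and one isometry, with no Gram--Schmidt computation, normalization of phases or case analysis of signs. We also remove the standing assumption from their vector-valued theorem. That assumption holds for a function exactly when the measurement map is injective and the measurements of the function span a finite-dimensional space, and both conditions are necessary for phase retrieval.
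\end{abstract}

\maketitle

\section{Introduction}

In optics and crystallography one often records only the magnitude of a linear measurement, and phase retrieval asks whether such data determine the signal. Balan, Casazza and Edidin \cite{BCE} studied this question for finite frames, and infinite-dimensional versions are treated in \cite{AG,CCD,CCSW}. A function in a linear space of real functions is determined up to sign by its absolute value exactly when it is not the sum of two nonzero members of the space whose product vanishes \cite{CCSW}. For complex signals and real measurements, conjugation is a further ambiguity, see \cite{CW,CWX,EL}.

Chen, Cheng and Sun \cite{CCS} extended the decomposition criterion to functions with values in a real Hilbert space. This is their main theorem \cite[Theorem 3.2]{CCS}, and its complex and quaternion forms are \cite[Theorems 2.1 and 2.10]{CCS}. In the first part of this paper we prove these results in their full generality. The proof is shorter than theirs in three places.
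\begin{itemize}
\item One identity, \eqref{key.eq}, replaces the two arguments by contradiction in \cite[Section 5.1]{CCS}.
\item One isometry, \eqref{isometry.eq}, replaces both the Gram--Schmidt construction in \cite[Remark 3.4]{CCS} and the separate complex argument in \cite[Section 5.4]{CCS}, which normalizes phases and splits the domain according to signs. Evans and Lai \cite[Theorem 2.1]{EL} prove the corresponding complex statement by induction on the dimension.
\item One formula, \eqref{action.eq}, handles complex numbers and quaternions together and replaces the matrix computations in \cite[Section 5.8]{CCS}.
\end{itemize}

The ingredients are not new. The substitution $f=u+v$, $g=u-v$ is used in \cite{BCE,CCS} and \cite[Section 2]{WX}. Comparing Gram kernels is the lifting method of \cite{BCMN,EL}. The isometry is the textbook one behind the polar decomposition, cf.\ \cite[Section 7.3]{HJ}. In particular, for \cite[Theorem 3.2]{CCS} taken alone, we condense the original proof and claim no different idea. The larger gain is that the complex and quaternion theorems no longer need arguments of their own.

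The vector-valued theorem in \cite{CCS} assumes that functions with equal Gram kernels differ by a unitary operator, and this assumption is characterized there for finite-dimensional Hilbert spaces. In the second part of this paper we characterize it for every separable Hilbert space and obtain a criterion that does not need it. We have not seen this result elsewhere. All numbering and comparisons refer to the 2019 arXiv version of \cite{CCS}; we have not examined the reorganized journal version.

Section \ref{complex.sec} contains the statement for complex and quaternion functions, and Section \ref{vector.sec} the statements for vector-valued functions. The proofs are in Section \ref{proofs.sec}, and they use no result from the references.

\section{Complex and quaternion functions}\label{complex.sec}

Let $\F$ be the field $\C$ or the algebra $\cQ$ of quaternions. We call a set $\cC$ of $\F$-valued functions on a domain $D$ a \emph{conjugate invariant space} if it is a left linear space over $\F$ and contains $\bar f$ whenever it contains $f$.

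Following \cite{CCS}, the \emph{trivial ambiguities} of $f\in\cC$ are, for $\F=\C$, the functions
\begin{equation}\label{complexamb.eq}
zf\ \text{ and }\ z\bar f,\qquad |z|=1.
\end{equation}
For $\F=\cQ$ and $f=f_1+f_2{\bf i}+f_3{\bf j}+f_4{\bf k}$ with real-valued $f_k$, they are the functions
\begin{equation}\label{quatamb.eq}
\sum_{k=1}^4q_kf_k,\qquad q_k\in\cQ,\quad |q_k|=1,\quad q_k\bar q_l+q_l\bar q_k=0\ \ (k\ne l).
\end{equation}
We say that $f$ is \emph{conjugate phase retrievable} if every $g\in\cC$ with $|g|=|f|$ on $D$ is a trivial ambiguity of $f$. The next theorem combines \cite[Theorems 2.1, 2.2 and 2.10]{CCS}, and it is proved in Section \ref{complex.pf}.

\begin{thm}\label{complex.thm}
Let $\cC$ be a conjugate invariant space of complex or quaternion functions on $D$. A function $f\in\cC$ is conjugate phase retrievable if and only if it has no decomposition $f=u+v$ with $u,v\in\cC$,
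\begin{equation}\label{c1.eq}
\Re\big(u(x)\bar v(x)\big)=0\quad\text{for all }x\in D,
\end{equation}
and
\begin{equation}\label{c2.eq}
\Re\big(u(x)\bar v(y)+u(y)\bar v(x)\big)\ne0\quad\text{for some }x,y\in D.
\end{equation}
Consequently, all functions in $\cC$ are conjugate phase retrievable if and only if no $u,v\in\cC$ satisfy \eqref{c1.eq} and \eqref{c2.eq}.
\end{thm}

\section{Vector-valued functions}\label{vector.sec}

Throughout this section, $\cH$ is a real separable Hilbert space with unitary group $\cU(\cH)$, $\cS$ is a real linear space of $\cH$-valued functions on $D$, and $\Phi$ is a family of linear maps from $\cS$ to $\cH$. Both $\cS$ and $\Phi$ are \emph{unitary invariant}, that is,
\begin{equation}\label{invariance.eq}
Uf\in\cS\quad\text{and}\quad\phi(Uf)=U\phi(f)
\end{equation}
for all $f\in\cS$, $U\in\cU(\cH)$ and $\phi\in\Phi$. For $f\in\cS$, set
\begin{align*}
\cO_f&=\{Uf:\ U\in\cU(\cH)\},\\
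\cM_f&=\{g\in\cS:\ \|\phi(g)\|=\|\phi(f)\|\text{ for all }\phi\in\Phi\}.
\end{align*}
Then $\cO_f\subset\cM_f$, and we call $f$ \emph{phase retrievable} if the two sets are equal.

\subsection{The decomposition criterion}
The \emph{Gram kernel} of $f\in\cS$ is
\[
G_f(\phi,\psi)=\langle\phi(f),\psi(f)\rangle,\qquad\phi,\psi\in\Phi.
\]
By \eqref{invariance.eq}, every $g\in\cO_f$ has $G_g=G_f$. The converse is \cite[Assumption 3.1]{CCS}, which we need only for the function under consideration.

\begin{assump}\label{gram.assump}
Every $g\in\cS$ with $G_g=G_f$ belongs to $\cO_f$.
\end{assump}

The main theorem \cite[Theorems 3.2 and 3.3]{CCS} reads as follows. It is proved in Section \ref{main.pf}.

\begin{thm}\label{main.thm}
Let $f\in\cS$ satisfy Assumption \ref{gram.assump}. Then $f$ is phase retrievable if and only if it has no decomposition $f=u+v$ with $u,v\in\cS$,
\begin{equation}\label{v1.eq}
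\langle\phi(u),\phi(v)\rangle=0\quad\text{for all }\phi\in\Phi,
\end{equation}
and
\begin{equation}\label{v2.eq}
\langle\phi(u),\psi(v)\rangle+\langle\psi(u),\phi(v)\rangle\ne0
\quad\text{for some }\phi,\psi\in\Phi.
\end{equation}
Consequently, if all functions in $\cS$ satisfy Assumption \ref{gram.assump}, then they are all phase retrievable if and only if no $u,v\in\cS$ satisfy \eqref{v1.eq} and \eqref{v2.eq}.
\end{thm}

To verify the assumption, write
\[
T_\Phi f=(\phi(f))_{\phi\in\Phi}
\quad\text{and}\quad
W_f=\operatorname{span}\{\phi(f):\ \phi\in\Phi\}\subset\cH.
\]
For $\dim\cH<\infty$, the next statement is in \cite[Remark 3.4]{CCS}. It is proved in Section \ref{gram.pf}.

\begin{prop}\label{gram.prop}
If $T_\Phi$ is injective on $\cS$ and $\dim W_f<\infty$, then $f$ satisfies Assumption \ref{gram.assump}.
\end{prop}

\subsection{Phase retrieval without the assumption}
Proposition \ref{gram.prop} covers every case in which the assumption holds. This is proved in Section \ref{general.pf}, and it is not needed for the preceding results.

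\begin{thm}\label{general.thm}
Let $f\in\cS$.
\begin{itemize}
\item[(i)] The function $f$ satisfies Assumption \ref{gram.assump} if and only if $T_\Phi$ is injective and $\dim W_f<\infty$.
\item[(ii)] The function $f$ is phase retrievable if and only if $T_\Phi$ is injective, $\dim W_f<\infty$, and no decomposition $f=u+v$ in $\cS$ satisfies \eqref{v1.eq} and \eqref{v2.eq}.
\end{itemize}
\end{thm}

\begin{remark}
The condition on $W_f$ in (ii) does not follow from the other two. Let $(e_n)_{n\ge1}$ be an orthonormal basis of $\cH=\ell^2$, let $\cS$ consist of all sequences in $\cH$, and let $\Phi$ consist of the maps $f\mapsto f(m)+f(n)$, $m,n\ge1$. Then $T_\Phi$ is injective. Condition \eqref{v1.eq} gives $\langle u(m),v(n)\rangle+\langle u(n),v(m)\rangle=0$ for all $m,n$, which rules out \eqref{v2.eq}. However, the sequences $(e_n)$ and $(e_{n+1})$ have the same magnitude measurements, and no unitary operator maps the first to the second.
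\end{remark}

\section{Proofs}\label{proofs.sec}

We prove Theorem \ref{main.thm}, Proposition \ref{gram.prop}, Theorem \ref{complex.thm} and Theorem \ref{general.thm}, in this order.

\subsection{Proof of Theorem \ref{main.thm}}\label{main.pf}
As $f=u+v$ runs through the decompositions of $f$ in $\cS$, the function $g=u-v=f-2v$ runs through $\cS$. By bilinearity,
\begin{equation}\label{key.eq}
G_f(\phi,\psi)-G_g(\phi,\psi)
=2\langle\phi(u),\psi(v)\rangle+2\langle\psi(u),\phi(v)\rangle.
\end{equation}
Thus \eqref{v1.eq} says that $G_g$ and $G_f$ agree on the diagonal, that is, $g\in\cM_f$. Likewise \eqref{v2.eq} says that $G_g\ne G_f$, which by Assumption \ref{gram.assump} means $g\notin\cO_f$. A decomposition with both properties therefore exists exactly when $\cM_f\ne\cO_f$. \qed

\subsection{Proof of Proposition \ref{gram.prop}}\label{gram.pf}
Let $G_g=G_f$. For finitely supported real coefficients $(c_\phi)$, both sides of
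\begin{equation}\label{isometry.eq}
\sum_\phi c_\phi\,\phi(f)\longmapsto\sum_\phi c_\phi\,\phi(g)
\end{equation}
have squared norm $\sum_{\phi,\psi}c_\phi c_\psi G_f(\phi,\psi)$. Hence \eqref{isometry.eq} is a well-defined linear isometry of $W_f$ onto $W_g$. The orthogonal complements of $W_f$ and $W_g$ in the finite-dimensional space $E=W_f+W_g$ have equal dimension. So the isometry extends to a unitary operator on $E$, and then, by the identity on $E^\perp$, to some $U\in\cU(\cH)$. Now $\phi(g)=U\phi(f)=\phi(Uf)$ for all $\phi\in\Phi$, and the injectivity of $T_\Phi$ gives $g=Uf$. \qed

\subsection{Proof of Theorem \ref{complex.thm}}\label{complex.pf}
Regard $\cH=\F$ as a real Hilbert space with $\langle a,b\rangle=\Re(a\bar b)$ and standard orthonormal basis $(e_k)$. The real coordinates $f_k=\Re(\bar e_kf)$ of any $f\in\cC$ lie in $\cC$, because $\Re h=(h+\bar h)/2$. Hence
\begin{equation}\label{action.eq}
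Uf=\sum_k(Ue_k)f_k\in\cC,\qquad U\in\cU(\cH).
\end{equation}
Here $(Ue_k)$ runs through all orthonormal bases of $\F$. For $\C$ these are the pairs $(z,\pm iz)$ with $|z|=1$, which give the functions \eqref{complexamb.eq}. For $\cQ$ they are the quadruples in \eqref{quatamb.eq}, since $a\bar b+b\bar a=2\langle a,b\rangle$. So $\cO_f$ is the set of trivial ambiguities of $f$.

Take $\cS=\cC$ and let $\Phi$ be the point evaluations. Then \eqref{invariance.eq} holds and $T_\Phi$ is injective, so Theorem \ref{main.thm} applies by Proposition \ref{gram.prop}. Its conditions \eqref{v1.eq} and \eqref{v2.eq} are \eqref{c1.eq} and \eqref{c2.eq}. \qed

\subsection{Proof of Theorem \ref{general.thm}}\label{general.pf}
(i) The sufficiency is Proposition \ref{gram.prop}. For the necessity, let $f$ satisfy Assumption \ref{gram.assump}.

If $T_\Phi h=0$, then $G_{f\pm h}=G_f$, so $f\pm h\in\cO_f$. Hence $\|f(x)\pm h(x)\|^2=\|f(x)\|^2$ for every $x\in D$. Adding these two equalities gives $h=0$, so $T_\Phi$ is injective.

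Suppose that the closure $W$ of $W_f$ is infinite-dimensional. Choose a closed infinite-dimensional subspace $W'$ such that exactly one of $W$ and $W'$ equals $\cH$. By separability, there is a linear isometry $V$ of $W$ onto $W'$. We write $V$ on $W$ as a linear combination of four unitary operators. This is an explicit instance of the fact that unitary operators span the bounded operators on a real Hilbert space \cite{BP}.

Split $W=K_1\oplus K_2$ into orthogonal closed subspaces of infinite dimension, and let $P_j$ be the orthogonal projection of $\cH$ onto $K_j$. The orthogonal complements of $K_j$ and $VK_j$ in $\cH$ contain $K_{3-j}$ and $VK_{3-j}$ respectively, so both are separable and infinite-dimensional. Therefore $V|_{K_j}$ extends to some $U_j\in\cU(\cH)$. As $2P_j-I$ is also unitary, \eqref{invariance.eq} shows that
\[
g=\frac12\sum_{j=1}^2\big(U_jf+U_j(2P_j-I)f\big)
\]
belongs to $\cS$ and satisfies
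\[
\phi(g)=\sum_{j=1}^2U_jP_j\phi(f)=V\phi(f),\qquad\phi\in\Phi.
\]
Thus $G_g=G_f$, and $g=Uf$ for some $U\in\cU(\cH)$ by Assumption \ref{gram.assump}. Then $U$ and $V$ agree on every $\phi(f)$, and hence on $W$. This gives $UW=W'$, which is impossible because exactly one of $W$ and $W'$ equals $\cH$. Hence $\dim W_f<\infty$.

(ii) A phase retrievable function $f$ satisfies Assumption \ref{gram.assump}, because $G_g=G_f$ implies $g\in\cM_f=\cO_f$. The claim now follows from (i) and Theorem \ref{main.thm}. \qed

\end{document}
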